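\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}
\title{When Is an Equilibrium Team-Optimal? Short Proofs of a Sign
Criterion and a Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xu, Parisini, and
Malikopoulos that characterizes when a Nash equilibrium (NE) is
team-optimal. The hypotheses are theirs: decisions range over intervals,
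costs are convex and continuously differentiable, and no individual
marginal cost vanishes on an interval. One sign identity shows that their
condition is the first-order condition of the team problem. This gives
necessity and sufficiency together, with no auxiliary game and no separate
treatment of the two endpoints. We also reprove their convergence theorem
for an Adam-type update that steers the NE, in their setting of a smooth,
definable, strongly monotone game with bounded hypergradients, vanishing
nonsummable momentum weights, and a small constant stepsize. The theory of
differential inclusions is replaced by a one-step descent inequality for
explicit quadratic functions.
\end{abstract}

\section{Introduction}

A team is a group of decision makers whose performance is measured by one
common cost. If each member minimizes a private cost instead, the outcome
is a Nash equilibrium (NE), and the common cost may fail to be minimal.
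When all private costs equal a convex differentiable team cost, there is no
such loss, a fact that goes back to Radner~\cite{radner}. The corresponding
statement for a potential game of flow assignment appears in~\cite{flow}.

Xu, Parisini, and Malikopoulos~\cite{xpm} allow the private costs to differ
from the team cost. Their main result \cite[Theorem~1]{xpm} concerns convex
problems with scalar decisions and nondegenerate marginal costs. It says
that an NE is team-optimal exactly when, for every member, the team's
marginal cost either vanishes at the NE or has the same strict sign as the
member's marginal cost at nearby interior points. A local derivative test
for the coincidence of Stackelberg and Nash equilibria had been given
in~\cite{stack}. The only earlier proof of the team criterion that we know
is the one in~\cite{xpm}. It handles the two implications separately,
divides each according to the position of the equilibrium strategy, and
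obtains optimality through an auxiliary team game.

For the case in which the criterion fails, \cite[Theorem~3]{xpm} shows that
an Adam-type adjustment of the game parameters has only critical limit
points. Its proof, like that of Ding, Xiao, and Toh~\cite{dxt}, reduces the
update to a perturbed subgradient method and then invokes stochastic
approximation theory for differential inclusions~\cite{bhs,ddkl}. There
are also discrete analyses of subgradient methods. The approach of
Nurminskii~\cite{nurminskii} and of Ermoliev and Norkin~\cite{en} follows
the iterates until they leave a small ball. Davis and
Drusvyatskiy~\cite{moreau} obtain one-step descent of the Moreau envelope
under weak convexity, which is not assumed here. Chzhen and
Schechtman~\cite{cs} obtain rates for semialgebraic functions from
Lipschitz stratifications.

We contribute the following two proofs. Neither relies on a result
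of~\cite{xpm}.
\begin{enumerate}
\item We prove \cite[Theorem~1]{xpm} under its original hypotheses from one
observation. At a nondegenerate NE, a member's marginal cost at an interior
point $t$ has the sign of $t-u_i^\Diamond$, where $u_i^\Diamond$ is the
equilibrium strategy. The private costs therefore drop out of the
criterion.
\item We prove \cite[Theorem~3]{xpm} in discrete time, without citing any
convergence theorem. Near each noncritical point we exhibit a quadratic
function that decreases at every sufficiently late step.
\end{enumerate}
The remaining theorem of~\cite{xpm}, a deviation bound, already has a
direct proof and is not revisited.

Sections~\ref{sec:pre} and~\ref{sec:model} give the background and the
model. Section~\ref{sec:cons} proves the criterion, and
Section~\ref{sec:red} treats the Adam-type update.
Section~\ref{sec:disc} compares the arguments with earlier ones, and
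Section~\ref{sec:conc} summarizes.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm,
$\intr$ for the interior, $\odot$ for the entrywise product, and $\sgn$ for
the sign, with $\sgn 0=0$.

\noindent\textbf{Convex Analysis}: A differentiable convex function
$\varphi$ on a convex set $K$ satisfies
\begin{equation}\label{eq:grad}
\nabla\varphi(x)^\top(x-y)\ge\varphi(x)-\varphi(y),\quad x,y\in K.
\end{equation}
A point $x\in K$ minimizes $\varphi$ over $K$ if and only if
\begin{equation}\label{eq:foc}
\nabla\varphi(x)^\top(y-x)\ge0\quad\text{for all }y\in K.
\end{equation}
Sufficiency follows from \eqref{eq:grad}, and necessity from
differentiating along the segment from $x$ to $y$. A map $F$ is strongly
monotone on $K$, with modulus $\kappa>0$, if
$(F(x)-F(y))^\top(x-y)\ge\kappa\|x-y\|^2$ for $x,y\in K$.

\noindent\textbf{Non-smooth Analysis} (not needed for
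Theorem~\ref{thm:main}): \emph{Definable} means definable in a fixed
o-minimal structure on the real field. We use these textbook
facts~\cite{vdd}. First-order formulas in definable sets give definable
sets. A definable subset of $\R$ is a finite union of points and intervals.
A definable family of nonempty sets has a definable selection. A definable
function of one variable is $C^1$ off a finite set and has one-sided limits
in $[-\infty,\infty]$.

Let $f:\R^m\to\R$ be locally Lipschitz. A \emph{conservative
gradient}~\cite{bp} for $f$ is a locally bounded map
$\cJ_f:\R^m\rightrightarrows\R^m$ with closed graph and nonempty convex
values such that, along every absolutely continuous curve $x(\cdot)$ and
for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f(x(t))=v^\top\dot x(t)\quad\text{for all }v\in\cJ_f(x(t)).
\end{equation}
A point $x$ is \emph{critical} if $0\in\cJ_f(x)$, and $f(x)$ is then a
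\emph{critical value}. A field with nonconvex values is replaced by its
convex hull, which preserves the other properties and definability. This
is the notion of criticality in~\cite{bp,dxt}. It is also the one implicit
in~\cite{xpm}, where conservative Jacobians are taken to contain the Clarke
Jacobian and the results quoted from~\cite{bhs} require convex values.

\section{Team Problems With Selfish Members}\label{sec:model}

Member $i\in\cN=\{1,\dots,N\}$ selects $u_i\in\Xi_i\subseteq\R^n$. We write
$\bu=(u_i,\bu_{-i})$ for a profile in $\bXi=\prod_i\Xi_i$. The team cost is
$\cC(\bu)$ and the private cost of member $i$ is $\cC_i(\bu)$.
In~\cite{xpm},
\begin{equation}\label{eq:model}
\cC_i(\bu)=f_i(u_i;\alpha_i)+g_i(u_i;\beta_i)^\top\sum_j\sigma_ju_j
+\gamma_i^\top u_i,
\end{equation}
and $\cC$ is the sum of these expressions with each
$(\alpha_i,\beta_i,\gamma_i)$ replaced by a common triple
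$(\alpha,\beta,\gamma)$. Our proofs do not require this form.

\begin{definition}
A \emph{team-optimal solution} is a minimizer of $\cC$ over $\bXi$. An
\emph{NE} is a profile $\bu^\Diamond\in\bXi$ in which every $u_i^\Diamond$
minimizes $\cC_i(\cdot,\bu_{-i}^\Diamond)$ over $\Xi_i$.
\end{definition}

We retain the following part of \cite[Assumption~1]{xpm}.

\begin{assumption}\label{as:convex}
Each $\Xi_i$ is a nonempty closed convex polyhedron. All costs are
continuously differentiable, $\cC$ is convex, and each $\cC_i$ is convex in
$u_i$.
\end{assumption}

\section{Consistency Between NE and Team Optimum}\label{sec:cons}

Let $n=1$. Given an NE $\bu^\Diamond$, denote the team and individual
marginal costs of member $i$ by
\[
G_i(t)=\nabla_{u_i}\cC(t,\bu_{-i}^\Diamond),\qquad
F_i(t)=\nabla_{u_i}\cC_i(t,\bu_{-i}^\Diamond).
\]
Call $\bu^\Diamond$ \emph{nondegenerate} if no $F_i$ vanishes identically
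on a subinterval of $\Xi_i$ of positive length. Nondegeneracy is a
hypothesis of \cite[Theorem~1]{xpm}, imposed in footnote~1 there.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:convex} hold with
$\Xi_i=[u_i^{\min},u_i^{\max}]$ for all $i$. A nondegenerate NE
$\bu^\Diamond$ is team-optimal if and only if, for each $i\in\cN$,
\begin{itemize}
\item[(i)] $G_i(u_i^\Diamond)=0$, or
\item[(ii)] $G_i(t)F_i(t)>0$ for all $t\in\intr\Xi_i$ in some neighborhood
of $u_i^\Diamond$.
\end{itemize}
In particular, when all NEs are nondegenerate, every NE is team-optimal if
and only if this condition holds at every NE.
\end{theorem}

\noindent\textbf{Proof.}
Since $\bXi$ is a product, \eqref{eq:foc} says that $\bu^\Diamond$ is
team-optimal if and only if, for each $i$,
\begin{equation}\label{eq:ell}
\ell_i(t):=G_i(u_i^\Diamond)(t-u_i^\Diamond)\ge0
\quad\text{for all }t\in\Xi_i.
\end{equation}
Fix $i$ and put $a=u_i^\Diamond$. If $G_i(a)=0$, both (i) and
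\eqref{eq:ell} hold. So let $G_i(a)\ne0$. We show that (ii) is equivalent
to \eqref{eq:ell}.

The minimizers of $\cC_i(\cdot,\bu_{-i}^\Diamond)$ over $\Xi_i$ form an
interval, which by nondegeneracy is $\{a\}$. Hence \eqref{eq:grad} gives
$F_i(t)(t-a)>0$ for $t\ne a$, while $F_i(a)=0$ if $a$ is interior. Thus
$\sgn F_i(t)=\sgn(t-a)$ on $\intr\Xi_i$. As $G_i$ is continuous,
\begin{equation}\label{eq:sign}
\sgn\bigl(G_i(t)F_i(t)\bigr)=\sgn\ell_i(t)
\quad\text{for }t\in\intr\Xi_i\text{ near }a.
\end{equation}
So (ii) says that $\ell_i>0$ at the interior points near $a$. This follows
from \eqref{eq:ell}, because a nonconstant affine function has no interior
minimum. It also implies \eqref{eq:ell}: for $t\in\Xi_i\setminus\{a\}$ and
small $s>0$, the point $a+s(t-a)$ is interior and near $a$, and there
$\ell_i$ equals $s\,\ell_i(t)$. \hfill$\square$

\begin{remark}
Nondegeneracy cannot be omitted, even when the NE is unique. On $[0,1]^2$
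take $\cC=u_1+u_2$, $\cC_1=u_1u_2$, and $\cC_2=u_2^2-2u_1u_2$. Member~2
chooses $u_2=u_1$, and member~1 chooses $u_1=0$ if $u_2>0$. The only NE is
therefore $(0,0)$, and it is team-optimal. Yet $G_1\equiv1$ and
$F_1\equiv0$, so (i) and (ii) both fail. This is the instance of
\eqref{eq:model} with $f_i(u_i;\alpha)=\alpha u_i^2$,
$g_i(u_i;\beta)=\beta u_i$, $\sigma_i=1$, team parameters $(0,0,1)$, and
private parameters $(-1,1,0)$ and $(3,-2,0)$.
\end{remark}

\section{Steering the NE Toward the Team Optimum}\label{sec:red}

\subsection{The Adam-type update}

Now let $n$ be arbitrary. A mediator chooses a parameter $\bth\in\R^m$ on
which the private costs depend, and Assumption~\ref{as:convex} is
understood to hold for each $\bth$. Let $F(\bth,\bu)$ be the vector
obtained by stacking the gradients $\nabla_{u_i}\cC_i$. The aggregation
weights learned in~\cite{xpm} stay fixed during the update, so we omit them
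from the notation.

\begin{assumption}\label{as:game}
The map $F$ is definable and continuously differentiable, and
$F(\bth,\cdot)$ is strongly monotone on $\bXi$ for each $\bth$.
\end{assumption}

By \eqref{eq:foc}, the NEs are the solutions $\bu\in\bXi$ of
\begin{equation}\label{eq:vi}
F(\bth,\bu)^\top(\bu'-\bu)\ge0\quad\text{for all }\bu'\in\bXi.
\end{equation}
A variational inequality with a continuous strongly monotone map on a
nonempty closed convex set has exactly one solution
\cite[Theorem~2.3.3]{fp}. Call it $\bu^\Diamond(\bth)$. Given a
team-optimal solution $\bu^*$ and $\rho>0$, the mediator minimizes $\Psi$,
where
\[
\psi(\bth)=\tfrac12\|\bu^\Diamond(\bth)-\bu^*\|^2,\quad
\Psi(\bth)=\psi(\bth)+\tfrac\rho2\|\bth\|^2 .
\]
Both functions are definable and locally Lipschitz
(Appendix~\ref{app:reg}). As in~\cite{xpm}, hypergradients are drawn from a
definable conservative gradient $\cJ_\psi$; any choice is allowed here.
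Then $\cJ_\Psi(\bth)=\cJ_\psi(\bth)+\rho\bth$ is a definable conservative
gradient for $\Psi$. The update is
\begin{equation}\label{eq:adam}
\begin{aligned}
\omega[k]&\in\cJ_\psi(\bth[k]),\\
\mu[k+1]&=(1-\vartheta_1[k])\mu[k]+\vartheta_1[k]\omega[k],\\
s[k+1]&=(1-\vartheta_2)s[k]+\vartheta_2\,\omega[k]\odot\omega[k],\\
\bth[k+1]&=\bth[k]-\eta H[k]\odot(\mu[k+1]+\rho\bth[k]),
\end{aligned}
\end{equation}
with $H[k]=(\sqrt{s[k+1]}+\varpi)^{-1}$ entrywise. Here $\varpi>0$,
$\vartheta_1[k]\ge0$, $\vartheta_2\in(0,1)$, and $s[0]\ge0$, while
$\bth[0]$ and $\mu[0]$ are arbitrary.

\subsection{Convergence analysis}

Definability enters the analysis through two known facts. The first is one
half of semismoothness~\cite{bdl,ddsemi}, and the second is the Sard
property \cite[Theorem~5]{bp}. Their short proofs are included in
Appendix~\ref{app:tame}.

\begin{lemma}\label{lem:tame}
(a) For each $z\in\R^m$, as $x\to z$ and uniformly over
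$v\in\cJ_\Psi(x)$,
\[
\Psi(x)-\Psi(z)\le v^\top(x-z)+o(\|x-z\|).
\]
(b) The function $\Psi$ has finitely many critical values.
\end{lemma}

A step along $-v$, with $v\in\cJ_\Psi(x)$, need not decrease $\Psi$. The
next lemma supplies a quadratic function that a short step does decrease.

\begin{lemma}\label{lem:quad}
Let $B\subset\R^m$ be a closed ball, let $z\in B$ be noncritical, and let
$\varepsilon>0$. There is a quadratic function $q$ such that
$q(z)<\Psi(z)$, $q\ge\Psi-\varepsilon$ on $B$, and
\[
v^\top\nabla q(x)>0\quad\text{if }x\in B,\ q(x)\le\Psi(x),\
v\in\cJ_\Psi(x).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $p\ne0$ be the element of least norm in the compact convex set
$\cJ_\Psi(z)$. By \eqref{eq:foc}, $v^\top p\ge\|p\|^2$ for all
$v\in\cJ_\Psi(z)$. For $\lambda\in(0,1]$ define
\[
q(x)=\Psi(z)-\lambda^2+p^\top(x-z)+\frac{\|x-z\|^2}{2\lambda}.
\]
Then $q(z)<\Psi(z)$. Consider any $x\in B$ with $q(x)\le\Psi(x)$, and write
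$x=z+\lambda w$. We have $\nabla q(x)=p+w$ and
\begin{equation}\label{eq:w}
p^\top w+\tfrac12\|w\|^2-\lambda\le\frac{\Psi(x)-\Psi(z)}{\lambda}.
\end{equation}
The right side is at most $L\|w\|$, where $L$ is a Lipschitz constant of
$\Psi$ on $B$. So $w$ is bounded independently of $x$ and $\lambda$.
Consequently $x-z=O(\lambda)$ and $\Psi(x)-q(x)=O(\lambda)$ uniformly over
these $x$. This gives $q\ge\Psi-\varepsilon$ on all of $B$ for small
$\lambda$.

For these $x$ and $v\in\cJ_\Psi(x)$ we have, uniformly as $\lambda\to0$,
\begin{align*}
v^\top p&\ge\|p\|^2-o(1),\\
v^\top w&\ge p^\top w+\tfrac12\|w\|^2-o(1).
\end{align*}
The first bound holds because $\cJ_\Psi$ is locally bounded with closed
graph. The second is \eqref{eq:w} combined with Lemma~\ref{lem:tame}(a).
Their sum is
\[
v^\top\nabla q(x)\ge\tfrac12\|p\|^2+\tfrac12\|p+w\|^2-o(1),
\]
which is positive for small $\lambda$. \hfill$\square$

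\medskip
The following theorem contains \cite[Theorem~3]{xpm}. It is derived from
the two lemmas in Appendix~\ref{app:adam}.

\begin{theorem}\label{thm:adam}
Let Assumptions~\ref{as:convex} and~\ref{as:game} hold, and let $\cJ_\psi$
be a definable conservative gradient for $\psi$ that is uniformly bounded
on $\R^m$. Suppose that $\vartheta_1[k]\to0$,
$\sum_k\vartheta_1[k]=\infty$, and $0<\eta<2\varpi/\rho$. Then the iterates
$\bth[k]$ of \eqref{eq:adam} are bounded, the values $\Psi(\bth[k])$
converge, and every limit point $z$ of $\{\bth[k]\}$ satisfies
$0\in\cJ_\Psi(z)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The ingredients of Theorem~\ref{thm:main} are elementary and are present
in~\cite{xpm}. The first-order condition occurs in the proof of
Proposition~1 there, and the sign of $F_i$ next to an endpoint occurs in
the case analysis. The simplification comes from determining the sign of
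$F_i$ on the whole interior at the outset. Identity \eqref{eq:sign} then
serves for both implications and for every position of the equilibrium.
There is no need to propagate the sign of $G_i$ by monotonicity or to pass
through a team game. The identity also shows that the criterion depends on
the private costs only through the location of the nondegenerate NE.

In the proof of Theorem~\ref{thm:adam}, the auxiliary sequence
$-\mu[k]/\rho$ and its tracking estimate are due to~\cite{dxt}. The use of
semismoothness, and the argument that noncritical levels cannot be crossed
upward infinitely often, come from the approach of~\cite{nurminskii,en}.
Taking a minimum of quadratics is modeled on the Moreau envelope
in~\cite{moreau}. The step that we have not seen elsewhere is
Lemma~\ref{lem:quad}. Each center $z$ receives its own parameter $\lambda$,
so a pointwise estimate suffices where the Moreau envelope uses weak
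convexity. The resulting one-step inequality replaces the interpolated
trajectories and limit-set theory of~\cite{bhs,ddkl}, as well as the
multi-step exit estimates of~\cite{en}.

The statement in~\cite{xpm} assumes $\eta<\varpi/\rho$ and
$\vartheta_1[k]\log k\to0$. We claim no novelty for our weaker conditions.
The larger stepsize range is already in~\cite{dxt}, where the logarithm
serves to control noise that is absent here.

\section{Conclusions}\label{sec:conc}

For nondegenerate equilibria of smooth convex games on intervals, the
alignment criterion of~\cite{xpm} is the team's first-order condition, read
through one sign identity. Under the hypotheses of
Theorem~\ref{thm:adam}, convergence of the mediator's objective values and
criticality of the limit points follow from a one-step descent inequality
for quadratics. The latter argument uses compactness and gives no rate.

\appendices

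\section{Regularity of the Mediator's Objective}\label{app:reg}

The graph of $\bu^\Diamond(\cdot)$ is given by the first-order formula
\eqref{eq:vi}, so it is definable. Fix $\bth_0$, let $\kappa$ be a modulus
for $F(\bth_0,\cdot)$, and let $K$ be the intersection of $\bXi$ with the
closed unit ball about $\bu^\Diamond(\bth_0)$. Since $F$ is $C^1$, the map
$F(\bth,\cdot)-F(\bth_0,\cdot)$ is $\kappa/2$-Lipschitz on $K$ for $\bth$
near $\bth_0$. Then $F(\bth,\cdot)$ has modulus $\kappa/2$ on $K$, and
\eqref{eq:vi} with $K$ in place of $\bXi$ has a unique solution $w(\bth)$.
Adding the inequalities for two such parameters gives
\[
\tfrac\kappa2\|w(\bth)-w(\bth')\|
\le\|F(\bth,w(\bth'))-F(\bth',w(\bth'))\|,
\]
so $w$ is Lipschitz near $\bth_0$. As $w(\bth_0)=\bu^\Diamond(\bth_0)$, the
ball constraint is inactive near $\bth_0$, and there $w=\bu^\Diamond$.
Hence $\bu^\Diamond$, $\psi$, and $\Psi$ are definable and locally
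Lipschitz. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

(a) Otherwise, for some $\varepsilon>0$, the definable set of pairs $(x,v)$
with $v\in\cJ_\Psi(x)$ and
\begin{equation}\label{eq:bad}
\Psi(x)-\Psi(z)>v^\top(x-z)+\varepsilon\|x-z\|
\end{equation}
contains pairs with $\|x-z\|$ positive and arbitrarily small. These
distances form a definable set, which must contain an interval $(0,t_0)$.
Select such pairs $(x(t),v(t))$ definably, with $\|x(t)-z\|=t$. Being
bounded and definable, $v(t)$ and $(x(t)-z)/t$ have finite limits $v_0$ and
$d$ as $t\downarrow0$. Each entry of $\dot x(t)$ has a limit in
$[-\infty,\infty]$, so $\dot x(t)\to d$ by l'H\^opital's rule. With
$x(0)=z$, the curve is thus $C^1$ near $0$, and \eqref{eq:chain} gives
\begin{align*}
\Psi(x(t))-\Psi(z)&=\int_0^tv(\tau)^\top\dot x(\tau)\,\mathrm d\tau
=t\,v_0^\top d+o(t)\\
&=v(t)^\top(x(t)-z)+o(t).
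\end{align*}
This contradicts \eqref{eq:bad}.

(b) The critical values form a definable set. If it is infinite, it
contains an interval. Select critical points $x(t)$ definably, with
$\Psi(x(t))=t$. On a subinterval where $x$ is $C^1$, \eqref{eq:chain} with
$v=0$ gives $1=0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:adam}}\label{app:adam}

\emph{Tracking}: The sequence $\omega[k]$ is bounded, and the updates of
$\mu$ and $s$ are eventually convex combinations. So $\mu[k]$ and $s[k]$
are bounded. Put
\[
y[k]=-\mu[k]/\rho,\qquad e[k]=\bth[k]-y[k],
\]
and let $h_k=\vartheta_1[k]/\rho$ and $v[k]=\omega[k]+\rho y[k]$. Then
$y[k]$ and $v[k]$ are bounded, and \eqref{eq:adam} gives
\begin{align}
y[k+1]&=y[k]-h_kv[k],\label{eq:y}\\
e[k+1]&=(1-\eta\rho H[k])\odot(e[k]+h_kv[k]).\notag
\end{align}
The entries of $\eta\rho H[k]$ stay in a compact subset of $(0,2)$. Hence
$\|e[k+1]\|\le r\|e[k]\|+o(1)$ for some $r<1$, and $e[k]\to0$. Fix a closed
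ball $B$ containing all $y[k]$ and $\bth[k]$. Since $\Psi$ is Lipschitz on
$B$, it suffices to prove the conclusions for $y[k]$.

\emph{One-step descent}: For each $q$ given by Lemma~\ref{lem:quad} there
is $c>0$ such that, for all large $k$,
\begin{equation}\label{eq:descent}
q(y[k])\le\Psi(y[k])\ \Rightarrow\ q(y[k+1])\le q(y[k])-ch_k.
\end{equation}
Indeed, let $(x,v)$ be a limit point of $(y[k],v[k])$ along the indices
that satisfy the premise. Then $x\in B$ and $q(x)\le\Psi(x)$. Also
$v\in\cJ_\Psi(x)$, because $v[k]+\rho e[k]\in\cJ_\Psi(y[k]+e[k])$ and the
graph is closed. Thus $v^\top\nabla q(x)>0$. By compactness, there is $c>0$
with $v[k]^\top\nabla q(y[k])\ge2c$ for all large such indices. Since $q$
is quadratic, \eqref{eq:y} yields
$q(y[k+1])\le q(y[k])-2ch_k+O(h_k^2)$, and \eqref{eq:descent} follows.

\emph{Convergence of the values}: Suppose that $\Psi(y[k])$ does not
converge. By Lemma~\ref{lem:tame}(b), there are $a<b$, strictly between its
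lower and upper limits, such that $[a,b]$ contains no critical value. Apply
Lemma~\ref{lem:quad} with $\varepsilon=(b-a)/2$ at every point of the
compact set $K=\{x\in B:a\le\Psi(x)\le b\}$. Finitely many of the open sets
$\{q<\Psi\}$ cover $K$. The minimum $V$ of the corresponding quadratics
satisfies
\[
V<\Psi\ \text{on }K,\qquad V\ge\Psi-\varepsilon\ \text{on }B.
\]
If $k$ is large and $y[k]\in K$, then $V(y[k+1])\le V(y[k])$, by
\eqref{eq:descent} for a quadratic that attains the minimum at $y[k]$.

The values $\Psi(y[k])$ pass from below $a$ to above $b$ infinitely often,
with increments tending to zero. So there are arbitrarily large $k<l$ with
$y[k],\dots,y[l-1]\in K$, $\Psi(y[k])\le a+\varepsilon$, and
$\Psi(y[l])>b$. Then
\[
b-\varepsilon<V(y[l])\le V(y[k])<a+\varepsilon,
\]
contrary to the choice of $\varepsilon$.

\emph{Criticality}: Let $z$ be a limit point of $y[k]$, so that
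$\Psi(y[k])\to\Psi(z)$. If $z$ is noncritical, take $q$ from
Lemma~\ref{lem:quad} and a number $\xi$ with $q(z)<\xi<\Psi(z)$. We have
$\Psi(y[k])>\xi$ for all large $k$, and $q(y[k])<\xi$ for infinitely many
$k$. From a sufficiently late such index onward, induction shows that
$q(y[k])<\xi$ and that \eqref{eq:descent} applies at every step. Since
$\sum_kh_k=\infty$, we get $q(y[k])\to-\infty$, which is impossible on $B$.
\hfill$\square$

\end{document}
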